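# The Additive Cost of Dependence in Learning Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many extra data are needed to learn a dynamical system when the observations are $\psi$-mixing rather than independent. The usual bounds multiply the independent sample size by a measure of dependence. We show that the $\psi$-dependence index $c$ used by Campi and Kumar contributes only an additive term. Suppose that $m$ independent samples suffice to learn a class of models of order $q$ with expected excess error $\varepsilon$ under every distribution. Then one trajectory of length $O(qm+(q+c)\log(1/\delta)/\varepsilon^2)$ suffices to learn it within $4\varepsilon$ with confidence $1-\delta$.

The class is arbitrary, and the algorithm knows neither $c$ nor $\delta$. For classes of VC-dimension $d$, the worst-case length is $\Theta((qd+(q+c)\log(1/\delta))/\varepsilon^2)$. Additivity fails if $\psi$-mixing is weakened to $\phi$-mixing.

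## 1 Introduction

The learning models of Valiant [1] and Haussler [2] measure the difficulty of a problem by the number of independent examples it requires. In system identification the examples are consecutive pieces of one trajectory, and one would like to know what their dependence costs.

The standard answer comes from blocking [3, 4]. One keeps observations that are far enough apart to be almost independent, so the sample size is multiplied by a mixing time. In several settings a multiplicative loss is unavoidable. This was shown for regression with Markovian data in [5], and for classification under Dobrushin's condition in [6].

The loss can be reduced when the hypothesis class has special structure. Ziemann, Tu, Pappas and Matni [7] move the direct effect of mixing to a higher order term, for classes on which certain norms are comparable. Maurer [8] obtains bounds additive in the mixing time for Lipschitz and smooth loss classes. Neither result covers an arbitrary class.

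Campi and Kumar [9], in an early study of learning from stationary data, measured dependence by the sum $c$ of the $\psi$-mixing coefficients, which they called the $\psi$-dependence index. They showed that the error of *one* model of order $q$ can be estimated from $O((q+c)/\varepsilon^2)$ data, and then took a union bound over a cover of the class. In this way $c$ comes to multiply the complexity of the class.

In this paper we ask whether this product is necessary. We prove that it is not, for any class: up to constants, dependence costs no more for the whole class than their bound charges for a single model. A lower bound shows that none of the resulting terms can be removed.

## 2 Problem Description

We work in the setting of [9]. A system has input $u_t\in U$ and output $y_t\in Y$, where $U$ and $Y$ are bounded Borel subsets of $R$. We normalize so that $Y\subseteq[0,1]$. The process $\alpha_t:=(u_t,y_t)$ is stationary and ergodic, and its unknown law $P$ is called the *environment*. We write $u_r^s:=(u_r,\ldots,u_s)$, and similarly for other sequences.

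A model of order $q$ is an element of a set $\mathcal H$ of measurable functions from $U^q$ to $Y$. It is evaluated on the windows $z_t:=(u_{t-q+1}^t,y_t)\in\mathcal Z:=U^q\times Y$, whose common law is denoted by $\mu$. Its loss at $z=(x,y)$ is $\ell(h,z):=(y-h(x))^2$.

**Definition 1** *(Error and excess error).*

For a law $\nu$ on $\mathcal Z$, let
$$err(\nu,h):=\int\ell(h,z)\,\nu(dz),\qquad opt(\nu,\mathcal H):=\inf_{h\in\mathcal H}err(\nu,h).$$
Their difference is the excess error of $h$. When $\nu=\mu$ we write $err(P,h)$ and $opt(P,\mathcal H)$. □

An *algorithm* maps data to $\mathcal H$ and may be randomized. Its prediction is assumed to be jointly measurable in the data, the random seed and the point of evaluation. Probabilities include the seed.

**Definition 2** *(Accuracy on independent data).*

The accuracy of an algorithm $A_m:\mathcal Z^m\to\mathcal H$ is
$$\varepsilon_m:=\sup_\nu\ E_{S\sim\nu^m}\left[err(\nu,A_m(S))-opt(\nu,\mathcal H)\right].\qquad\square$$

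**Definition 3** *($\psi$-dependence index).*

Let
$$\psi_k:=\sup\left|\frac{P(E\cap E')}{P(E)P(E')}-1\right|,$$
where $E\in\sigma(\alpha_{-\infty}^0)$ and $E'\in\sigma(\alpha_k^\infty)$ have positive probability. The $\psi$-dependence index of $P$ is $\sum_{k\ge1}\psi_k$. □

**Assumption 1**

The $\psi$-dependence index of $P$ is at most $c$, where $c$ is finite and unknown. □

**Remark 1**

In [9] the sum starts at $k=0$. We omit that term, which is finite only if $\alpha_0$ takes finitely many values. This weakens the assumption and gives $c=0$ for independent data.

For another example, let a hidden two-state regime switch with probability $1/L\le1/2$ at each step, and let the $\alpha_t$ be drawn independently from a law determined by the current regime. Then Assumption 1 holds with $c=L/2$, whatever the two laws are. □

**Remark 2**

It is also assumed in [9] that $y_t$ is conditionally independent of all other variables given $u_{-\infty}^t$. Our upper bound does not need this, and the systems in our lower bound satisfy it. The only property of the loss used in the upper bound is $0\le\ell\le1$. □

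Throughout, $K$ denotes an absolute constant whose value may change from line to line.

## 3 Learning by random subsampling

Fix any family of algorithms $A_m$ for independent data. We convert it into an algorithm for dependent data by means of two observations.

i) *Dependence can be traded for confidence.*

We keep a constant fraction of the separated windows, with a probability that tapers to zero at the end of the record, and shuffle them. The resulting list may be far from independent. However, an event of probability $\delta^{K(1+c/q)}$ for independent data has probability of order $\delta$ at most for this list.

To prove this we embed the trajectory in a Poisson process. Such an embedding was used by Neumann [10] to match a dependent sample with an independent one up to $O(\sqrt n\log n)$ points. We use it in the form of the soft local times of Popov and Teixeira [11]. By that method, de Bernardini, Gallesco and Popov [12] bounded the total variation distance between the unordered samples, for Markov chains whose transition densities are Hölder continuous and uniformly within less than one of the constant $1$. Here we need a bound for strong dependence, with an exponent linear in $c$.

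ii) *Confidence has an additive cost, for every class.*

The usual way to reach failure probability $e^{-r}$ is to repeat $A_m$ on about $r$ fresh samples, which would bring back the product $cm$. An additive cost is known for algorithms with small leave-one-out error. This was proved by Dughmi, Kalayci and York [13], who adapted an argument of [14]. They constructed such algorithms for binary classification and asked whether this can be done in general without increasing the order of the sample size.

We show that it can, starting from the guarantee in Definition 2. It suffices to run $A_m$ on a resample, a device that appears in [15]. Our analysis tests $A_m$ against exponential random weights, as in Rubin's Bayesian bootstrap [16].

The resampling rule $B$ is as follows. Fix $h_0\in\mathcal H$ and let $\lambda:=1/50$. Given a list of points of $\mathcal Z$, take $M_i$ copies of its $i$-th entry, where the $M_i$ are independent Poisson variables of mean $\lambda$. Shuffle the copies and apply $A_m$ to the first $m$ of them. If there are fewer than $m$, return $h_0$.

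**The learning algorithm**

At time $t\ge7200q$, set $n:=\lfloor t/(2q)\rfloor$, $k:=\lfloor n/36\rfloor$ and $m:=\lfloor k/100\rfloor$.

1. For $i=1,\ldots,n$, independently keep $Z_i:=z_{2qi}$ with probability $\theta_i:=\frac12(1-i/n)^2$. Let $N$ be the number of points kept. If $N<3k$, return $h_0$. Otherwise shuffle them and call the first $3k$ of them $V_1,\ldots,V_{3k}$.
2. Independently for $l=1,\ldots,k$, draw $j$ uniformly from $\{k+1,\ldots,2k\}$ and set $h_l:=B(V_1^{j-1})$.
3. Let $\bar a_t(u_1^t,y_1^t)$ be the first candidate $h_l$ that minimizes
$$\frac1k\sum_{i=2k+1}^{3k}\ell(h_l,V_i)+\sqrt{\frac{\log l}{k}}.\qquad\square$$

Our main result bounds the excess error of this algorithm by two terms. The first does not involve the dependence, and the second does not involve the class.

**Theorem 1** *Let $\mathcal H$ be any hypothesis class, $t\ge7200q$ and $m=\lfloor t/(7200q)\rfloor$. Under Assumption 1, for every $\delta\in(0,1)$,*
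$$P\left\{err(P,\bar a_t(u_1^t,y_1^t))-opt(P,\mathcal H)>3\varepsilon_m+K\sqrt{\frac{(q+c)\log(3/\delta)}{t}}\right\}\le\delta.\tag{1}$$

**Remark 3**

If some algorithm has accuracy $\varepsilon$ with $m_0$ samples, it keeps this accuracy for $m\ge m_0$ by ignoring the surplus. Hence excess error $4\varepsilon$ is reached with probability $1-\delta$ as soon as
$$t\ge K\left(qm_0+\frac{(q+c)\log(3/\delta)}{\varepsilon^2}\right).$$
For $Y=\{0,1\}$ and a suitably measurable class of VC-dimension $d\ge1$, empirical error minimization has $\varepsilon_m\le K\sqrt{d/m}$ (see [17]). A sufficient length is then
$$K\,\frac{qd+(q+c)\log(3/\delta)}{\varepsilon^2}.\tag{2}$$
At fixed confidence, an index as large as $qd$ therefore costs only a constant factor. □

**Proof**

Set $\kappa:=1+c/q$. Step 1 establishes observation i), Steps 2 and 3 establish observation ii), and Step 4 combines them.

*Step 1: comparison with independent data.*

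We show that there is an absolute constant $K_1$ such that, for $1\le p\le n/\kappa$ and every measurable $F:\mathcal Z^{3k}\to[0,1]$,
$$E\left[F(V_1^{3k});\,N\ge3k\right]\le e^{-p}+e^{K_1\kappa p}\left(\int F\,d\mu^{3k}\right)^{1/2}.\tag{3}$$

For $i<j$, the window $Z_j$ begins at least $(j-i)q$ steps after $Z_i$ ends. The law of $Z_j$ given $Z_1^i$ thus has a jointly measurable density $f_{j|i}$ with respect to $\mu$, and
$$|f_{j|i}-1|\le\psi_{(j-i)q},\qquad f_{j|0}=1.$$
Since the coefficients are nonincreasing, $\sum_{l\ge1}\psi_{lq}\le c/q$. In particular, $f_i:=f_{i|i-1}$ takes values in $[0,\kappa]$.

Let $\xi_1,\ldots,\xi_n$ be independent exponential variables of mean one, independent of everything else. Define
$$G_i(z):=\sum_{j\le i}\xi_jf_j(z),\qquad T_i:=G_i(Z_i),\qquad\mathcal F_i:=\sigma(Z_1^i,\xi_1^i).$$

*(a) The embedding.* Given $\mathcal F_n$, add to the points $(Z_i,T_i)$ a Poisson process of intensity $\mu(dz)\,dv$ on the region $\{v>G_n(z)\}$. The union $\Pi$ is a Poisson process of intensity $\mu(dz)\,dv$ on $\mathcal Z\times[0,\infty)$. This is the construction of [11], and we verify it for completeness.

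Take a measurable $g:\mathcal Z\times[0,\infty)\to[0,1]$ that vanishes for large $v$, and set
$$\varphi_i(s):=\int g\big(z,G_{i-1}(z)+sf_i(z)\big)f_i(z)\,\mu(dz),\qquad\Phi_i(s):=\int_0^s\varphi_i.$$
The function $\Phi_i$ is bounded, and $\Phi_i(\xi_i)$ is the integral of $g$ between the graphs of $G_{i-1}$ and $G_i$. Moreover,
$$E\left[(1-g(Z_i,T_i))e^{\Phi_i(\xi_i)}\mid\mathcal F_{i-1}\right]=\int_0^\infty(1-\varphi_i(s))e^{-s+\Phi_i(s)}ds=1.$$
Given $\mathcal F_n$, the product of $1-g$ over the added points has expectation $\exp(-\int g+\sum_i\Phi_i(\xi_i))$. Consequently $E\prod_\Pi(1-g)=\exp(-\int g)$, which characterizes the Poisson process.

*(b) The graph of $G_i$ stays close to the level $i$.* For $\mu$-almost every $z$, we have $E[f_{j|i}(z)\mid\mathcal F_{i-1}]=f_{j|i-1}(z)$ for all $i<j$. Fix such a $z$ and omit it from the notation. As in Gordin's martingale method, introduce $R_i:=\sum_{j=i+1}^n(f_{j|i}-1)$. Then
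$$R_0=0,\qquad|R_i|\le\kappa,\qquad E[R_i\mid\mathcal F_{i-1}]=R_{i-1}-(f_i-1).$$

For $|a|\le1/(16\kappa)$, put $b:=a+8\kappa a^2$ and $J_i:=1+bR_i$. We have $|b|\le\frac32|a|$, $J_i\ge\frac12$ and $|1/J_i-1|\le2\kappa|b|$. Using $-\log(1-x)\le x+x^2$ for $|x|\le\frac12$, and $1-x\le e^{-x}$, we obtain
$$\begin{aligned}
E\left[e^{a\xi_if_i}J_i\mid\mathcal F_{i-1}\right]&=\frac{J_{i-1}-b(f_i-1)}{1-af_i}\\
&\le J_{i-1}\exp\left(af_i+\kappa a^2f_i-b(f_i-1)+2\kappa b^2(f_i+1)\right)\\
&\le J_{i-1}\exp\left(a+13\kappa a^2\right).
\end{aligned}$$
The last line holds because the coefficient of $f_i$ is nonpositive. Thus $J_i\exp(a(G_i-i)-13\kappa a^2i)$ is a positive supermartingale that starts at one. Its maximal inequality, applied with both signs of $a$, gives
$$P\left\{\max_{i\le n}|G_i-i|>v\right\}\le4\exp\left(-|a|v+13\kappa a^2n\right).$$

Now let
$$\beta:=\sqrt{\kappa p/n}\le1,\qquad X(z):=\frac{\max_{i\le n}|G_i(z)-i|}{n\beta}.$$
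The choice $a=\beta/(16\kappa)$ yields $P\{X(z)>1+v\}\le4e^{-pv/16}$ for $v\ge0$. Integrating this tail, we get
$$\|1+X(z)\|_{12p}\le K\quad\text{for $\mu$-almost every }z,\tag{4}$$
where $\|\cdot\|_s$ is the $L^s$-norm of a random variable.

*(c) An ideal subsample.* Define
$$\tilde\theta(v):=\tfrac12(1-v)_+^2+\tfrac14\beta^2(1+v)^{-2}\in(0,\tfrac34].$$
Consider the ideal mechanism that keeps each point $(z,v)$ of $\Pi$ with probability $\tilde\theta(v/n)$. By (a), the first coordinates of the points kept form a Poisson process whose intensity is a finite multiple of $\mu$. After shuffling, and given their number, they are independent with law $\mu$. For this mechanism, the left-hand side of (3) is therefore at most $\int F\,d\mu^{3k}$.

Given $\mathcal F_n$, the ideal mechanism keeps $Z_i$ with probability $\tilde\theta_i:=\tilde\theta(T_i/n)$. It also keeps a Poisson number of added points, with mean
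$$\Lambda:=\int\int_{G_n(z)}^\infty\tilde\theta(v/n)\,dv\,\mu(dz).$$
The actual mechanism uses the probabilities $\theta_i$ and keeps no added point. Under the ideal mechanism, the conditional likelihood ratio of actual to ideal has second moment
$$e^\Lambda\prod_{i=1}^n(1+\chi_i)\le e^W,\qquad\chi_i:=\frac{(\theta_i-\tilde\theta_i)^2}{\tilde\theta_i(1-\tilde\theta_i)},\qquad W:=\Lambda+\sum_{i=1}^n\chi_i.$$
The conditional Cauchy–Schwarz inequality, $F^2\le F$ and Jensen's inequality now give, for every $w>0$,
$$E\left[F(V_1^{3k});\,N\ge3k\right]\le P\{W>w\}+e^{w/2}\left(\int F\,d\mu^{3k}\right)^{1/2}.\tag{5}$$

*(d) The size of $W$.* Let $X_i:=|T_i-i|/(n\beta)$, and write
$$g_i:=(1-T_i/n)_+,\qquad e_i:=1-i/n-g_i,\qquad s_i:=\tfrac12\beta^2(1+T_i/n)^{-2}.$$
Then $|e_i|\le\beta X_i$ and $\frac12\beta^2(2+X_i)^{-2}\le s_i\le\frac12\beta^2$. Hence
$$\chi_i\le\frac{2(2g_ie_i+e_i^2-s_i)^2}{g_i^2+s_i}\le6\left(4e_i^2+\frac{e_i^4}{s_i}+s_i\right)\le K\beta^2(1+X_i)^6.$$
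Also,
$$\Lambda\le n\int\left[\tfrac16(1-G_n/n)_+^3+\tfrac14\beta^2\right]d\mu\le n\beta^2\int(1+X)^2d\mu.$$
Since $n\beta^2=\kappa p$, it follows that
$$W\le K\kappa p\,(W_1+W_2),\qquad W_1:=\frac1n\sum_{i=1}^n(1+X_i)^6,\qquad W_2:=\int(1+X)^2d\mu.$$

By (4), $\|W_2\|_p\le K$. To treat $W_1$, note that the function $G_i$ is determined by $(Z_1^{i-1},\xi_1^i)$, and that $Z_i$ has density $f_i$ given these variables. Therefore
$$E[W_1^p]\le\frac1n\sum_{i=1}^nE\left[(1+X_i)^{6p}\right]\le\int E\left[\frac1n\sum_{i=1}^nf_i(z)\,(1+X(z))^{6p}\right]\mu(dz).$$
Here $\frac1n\sum_if_i(z)=E[G_n(z)/n\mid Z_1^n]$ has $L^2$-norm at most $\|1+X(z)\|_2\le K$. The Cauchy–Schwarz inequality and (4) then give $\|W_1\|_p\le K$.

Thus $\|W\|_p\le K\kappa p$. Taking $w=eK\kappa p$ in (5) and applying Markov's inequality to $W^p$ proves (3).

*Step 2: the leave-one-out error of $B$.*

Let $S=(\zeta_1,\ldots,\zeta_j)$ be any list in $\mathcal Z$ with $j\ge100m$, and let $S^{-i}$ be $S$ without its $i$-th entry. Put $\ell_i(h):=\ell(h,\zeta_i)$ and
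$$o:=\inf_{h\in\mathcal H}\frac1j\sum_{i=1}^j\ell_i(h),\qquad\varepsilon':=\varepsilon_m+\frac{204}{j}.$$
We show that
$$L(S):=\frac1j\sum_{i=1}^jE\left[\ell_i(B(S^{-i}))\right]\le o+2\varepsilon'.\tag{6}$$

For $w\in R^j$, define
$$D(w):=\sup_{h\in\mathcal H}\frac1j\sum_{i=1}^jw_i\,(o-\ell_i(h)).$$
This function is convex and Lipschitz, and it vanishes at $\mathbf 1=(1,\ldots,1)$. From now on, let the $w_i$ be independent exponential variables of mean one. We first prove that
$$E[D(w)]\le2\varepsilon'.\tag{7}$$

Run $B$ on $S$, but with multiplicities $N_i$ that are independent and Poisson of mean $\lambda w_i$ given $w$. Call the result $\hat h$. Given $w$ and their number, the shuffled copies are independent draws from the law that gives $\zeta_i$ a weight proportional to $w_i$. Applying Definition 2 to that law, with $\bar w:=\frac1j\sum_iw_i$, we get
$$D(w)\le E\left[\frac1j\sum_iw_i(o-\ell_i(\hat h))\,\Big|\,w\right]+\bar w\left(\varepsilon_m+P\Big\{\sum_iN_i<m\,\Big|\,w\Big\}\right).$$
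The last probability is a decreasing function of $\bar w$, so the last term has expectation at most $\varepsilon_m+P\{\sum_iN_i<m\}$. This is at most $\varepsilon'$ by Chebyshev's inequality, because $\sum_iN_i$ has mean $\lambda j\ge2m$ and variance $\lambda(1+\lambda)j$.

Given the multiplicities, $\hat h$ is independent of $w$. We may therefore replace $w_i$ in the first term by its conditional mean $w_i':=(1+N_i)/(1+\lambda)$, and we obtain
$$E[D(w)]\le E[D(w')]+\varepsilon'.\tag{8}$$

Next we compare $w_i'-1$ with $(w_i-1)/2$. Both have mean zero, and we claim that
$$E(w_i'-1-x)_+\le E\left(\tfrac12(w_i-1)-x\right)_+\quad\text{for all }x\in R.\tag{9}$$
With $\pi:=\lambda/(1+\lambda)=1/51$, we have $P\{N_i\ge l\}=\pi^l$ and $w_i'-1=(1-\pi)N_i-\pi$. For $x\le-\pi$, the left-hand side of (9) equals $-x$, and Jensen's inequality applies. For $x>-\pi$, put $l:=\lfloor x+\pi\rfloor+1$, so that $l\ge1$ and $l>x$. Since $\pi e^2\le(1-\pi)/(2e)$, the left-hand side is at most
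$$E(N_i-l+1)_+=\frac{\pi^l}{1-\pi}\le\tfrac12e^{-1-2l}\le\tfrac12e^{-1-2x}.$$
The last expression is the right-hand side of (9), so the claim holds.

For variables with equal means, (9) implies the same inequality for every convex function (see [18, Section 3.A]). Replacing the independent coordinates one at a time, and then using convexity and $D(\mathbf 1)=0$, we find
$$E[D(w')]\le E\left[D\left(\tfrac12(w+\mathbf 1)\right)\right]\le\tfrac12E[D(w)].$$
Together with (8), this proves (7).

Now let $\tilde h:=B(S)$, with the original multiplicities $M_i$. Definition 2 for the uniform law on $S$, and Chebyshev's inequality, give $E[\frac1j\sum_i\ell_i(\tilde h)]\le o+\varepsilon'$. Also, $B(S^{-i})$ has the law of $\tilde h$ given $M_i=0$. Define $b$ by $e^{-b}=1-e^{-\lambda}$, so that $b\ge\log50>3$, and set
$$v_i:=1+b\left(1-e^\lambda I_{\{M_i=0\}}\right).$$
This variable takes two values, has mean one, and equals $1+b$ with probability $e^{-b}$. It thus has the law of $E[w_i\mid I_{\{w_i>b\}}]$. By (7) and Jensen's inequality,
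$$2\varepsilon'\ge E[D(v)]\ge\frac1j\sum_iE\left[v_i(o-\ell_i(\tilde h))\right]\ge-(1+b)\varepsilon'+b\,(L(S)-o).$$
Hence $L(S)-o\le(1+3/b)\varepsilon'$, and (6) follows.

*Step 3: high confidence on independent data.*

Suppose in this step that $V_1,\ldots,V_{3k}$ are independent with law $\mu$. Let $\bar h$ be the result of items 2 and 3 of the algorithm. Following [13, 14], we show that, for every $r\ge1$,
$$P\left\{err(\mu,\bar h)-opt(\mu,\mathcal H)>3\varepsilon_m+K\sqrt{r/k}\right\}\le8e^{-r}.\tag{10}$$
As the excess error is at most one, we may assume that $r\le k/4$.

Choose $h^*\in\mathcal H$ with excess error at most $1/k$. For $k<j\le2k$, let $\bar\ell_j(z)$ be the mean of $\ell(B(V_1^{j-1}),z)$ over the randomness of $B$, and let $O_j:=\frac1j\sum_{i\le j}\ell(h^*,V_i)$. Write
$$\begin{aligned}
\int\bar\ell_j\,d\mu-err(\mu,h^*)={}&\left[\int\bar\ell_j\,d\mu-\bar\ell_j(V_j)\right]+\left[\bar\ell_j(V_j)-L(V_1^j)\right]\\
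&+\left[L(V_1^j)-O_j\right]+\left[O_j-err(\mu,h^*)\right],
\end{aligned}$$
and average over $j$.

The first terms are martingale differences. The second terms are martingale differences in reverse time. Indeed, $B$ ignores the order of its input, and $V_j$ is a uniformly chosen entry of $V_1^j$ when we condition on the unordered list $V_1^j$ and on $V_{j+1}^{2k}$. In both cases each difference has a conditional range of length at most one. The average of the fourth terms is a weighted mean of independent centered losses, with weights at most $1/k$.

By the Azuma–Hoeffding inequality, each of these three averages exceeds $\sqrt{r/k}$ with probability at most $e^{-2r}$. The third terms are at most $2\varepsilon_m+408/k$ by (6). So, with probability at least $1-3e^{-2r}$, the mean excess error of a candidate given $V_1^{2k}$ is at most
$$\Gamma:=2\varepsilon_m+K\sqrt{r/k}.$$

In that case, each candidate has excess error above $\frac32\Gamma$ with conditional probability at most $2/3$. Except with probability $(2/3)^{3r}\le e^{-r}$, some $h_{l_0}$ with $l_0\le\lceil3r\rceil\le k$ therefore has excess error at most $\frac32\Gamma$.

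Finally, apply Hoeffding's inequality on $V_{2k+1}^{3k}$. Except with probability $\sum_l2l^{-2}e^{-2r}\le4e^{-2r}$, the empirical error of every $h_l$ is within $\sqrt{(\log l)/k}+\sqrt{r/k}$ of its true error. The selection rule then gives
$$err(\mu,\bar h)\le err(\mu,h_{l_0})+2\sqrt{(\log l_0)/k}+2\sqrt{r/k},$$
and (10) follows.

*Step 4: conclusion.*

Let $p:=\log(3/\delta)$. If $n<288\kappa p$, then $t\le K(q+c)p$, and (1) holds trivially for a large enough constant. Assume therefore that $n\ge288\kappa p$.

We have $E[N]=(n-1)(2n-1)/(12n)\ge n/8$ and $3k\le n/12$. By Hoeffding's inequality, $P\{N<3k\}\le e^{-n/288}\le e^{-p}$.

Set $r:=2K_1\kappa p+2p+3$. Let $F$ be the probability of the event in (10) as a function of the list $V_1^{3k}$, so that $\int F\,d\mu^{3k}\le8e^{-r}$. By (3), the excess error of $\bar a_t$ is above $3\varepsilon_m+K\sqrt{r/k}$ with probability at most
$$e^{-p}+e^{-p}+e^{K_1\kappa p}\sqrt{8e^{-r}}\le3e^{-p}=\delta.$$
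Since $r/k\le K(q+c)p/t$, this is (1). □

**Remark 4**

Inequality (3) also preserves rates faster than $t^{-1/2}$. Suppose that an algorithm for $3k$ independent data has excess error $O((d+r)/k)$ with probability $1-e^{-r}$, for every $r\ge1$. Apply it directly to $V_1^{3k}$. Step 4 then gives excess error $O((qd+(q+c)\log(3/\delta))/t)$ with probability $1-\delta$. □

## 4 Tightness of the bound

We now show that (2) has the right order, and that additivity depends on the use of the $\psi$-coefficients. Recall that the $\phi$-mixing coefficients are $\phi_k:=\sup|P(E'\mid E)-P(E')|\le\psi_k$, with $E$ and $E'$ as in Definition 3. Part ii) below is a version of the familiar slow-chain example (compare [5]).

**Theorem 2** *For all $q,d\ge1$ there are a finite $U$ and a class $\mathcal H$ of VC-dimension $d$, with $Y=\{0,1\}$, for which the following holds. Let $c\ge0$, $\varepsilon\le1/100$ and $\delta\le1/20$. Suppose that an algorithm using $t$ data has excess error at most $\varepsilon$ with probability at least $1-\delta$, for every $P\in\mathcal P$.*

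*i) If $\mathcal P$ contains all environments with $\sum_{k\ge1}\psi_k\le c$, then*
$$t\ge\frac{qd+(q+c)\log(1/\delta)}{K\varepsilon^2}.$$

*ii) If $\mathcal P$ contains all environments with $\sum_{k\ge1}\phi_k\le c$, then*
$$t\ge\frac{(1+c)\,d}{K\varepsilon^2}.$$

**Proof**

Let $U:=\{0,\pm1,\ldots,\pm d\}$. For $\tau\in\{\pm1\}^d$, set $h_\tau(x)=1$ if the most recent nonzero entry of $x$ equals $\tau_jj$ for some $j$, and $h_\tau(x)=0$ otherwise. These $2^d$ functions shatter any $d$ windows ending in $1,\ldots,d$, so their VC-dimension is $d$. All the systems below have $y_t\equiv1$.

Put $\gamma:=24\varepsilon<1/4$. For $\sigma\in\{\pm1\}^d$, define the law $\nu_\sigma(\pm j):=(1\pm\sigma_j\gamma)/(2d)$. Let $\Delta(\sigma,\tau)$ be the fraction of coordinates in which $\sigma$ and $\tau$ differ. The Kullback–Leibler divergence between $\nu_\sigma$ and $\nu_\tau$ is
$$\gamma\log\frac{1+\gamma}{1-\gamma}\,\Delta(\sigma,\tau)\le3\gamma^2\Delta(\sigma,\tau).$$

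We use two kinds of input.

(a) The $u_t$ are independent. Each is drawn from $\nu_\sigma$ with probability $1/(2q)$, and is zero otherwise. Set $n^*:=t/(2q)$.

(b) The input is the stationary chain that is redrawn from $\nu_\sigma$ with probability $a$ at each step, and is unchanged otherwise. Set $n^*:=1+at$.

In both cases the expected number of draws from $\nu_\sigma$ is at most $n^*$. Revealing their times shows that the divergence between the laws of the data under $\sigma$ and $\tau$ is at most $3\gamma^2n^*\Delta(\sigma,\tau)$.

A window contains a nonzero entry with probability at least $1-e^{-1/2}>1/3$. The excess error of $h_\tau$ is therefore at least $\gamma\Delta(\sigma,\tau)/3$. It follows that the output $h_{\hat\tau}$ of the algorithm satisfies $\Delta(\sigma,\hat\tau)\le1/8$ with probability at least $1-\delta$. We deduce by two standard arguments (see [19, Chapter 2]) that
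$$n^*\ge\frac{d}{6\gamma^2},\qquad n^*\ge\frac{\log(1/(4\delta))}{3\gamma^2}.\tag{11}$$

If the first inequality failed, Pinsker's inequality would put the laws of the data for neighboring values of $\sigma$ within total variation distance $1/2$. For a uniformly chosen $\sigma$, each coordinate of $\hat\tau$ would then be wrong with probability at least $1/4$. This contradicts $E[\Delta(\sigma,\hat\tau)]\le1/8+1/20$.

For the second inequality, note that the algorithm distinguishes $\sigma=\mathbf 1$ from $\sigma=-\mathbf 1$ with both error probabilities at most $\delta$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12\exp(-3\gamma^2n^*)$.

Input (a) has index zero, so (11) gives $t\ge q(d+\log(1/\delta))/(K\varepsilon^2)$.

Next take input (b) on the two states $\pm1$ alone, with probabilities $(1\pm\sigma_1\gamma)/2$. A wrong value of $\hat\tau_1$ now costs $\gamma>\varepsilon$, so the second inequality in (11) still holds. By the Markov property,
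$$\psi_k=(1-a)^k\,\frac{1+\gamma}{1-\gamma}\le2(1-a)^k.$$
The index is thus at most $c$ for $a=2/(c+2)$. Both right-hand sides in (11) exceed $2$, so $at\ge n^*/2$, and $t\ge c\log(1/\delta)/(K\varepsilon^2)$. Averaging the two lower bounds on $t$ proves i).

For ii), use input (b) on all $2d$ nonzero states with $a=1/(1+c)$. Then $\phi_k\le(1-a)^k$, so $\sum_{k\ge1}\phi_k\le c$. The first inequality in (11) gives the result. □

## 5 Concluding remarks

A bound on the $\psi$-dependence index limits both how long the environment remembers and how much it remembers. The chain in Theorem 2 ii) is slow in all $d$ directions relevant to the class. Its $\phi$-coefficients do not register this, whereas its $\psi$-coefficients are of order $d$ times larger. Theorem 1 shows that the index accounts for such effects in general, so it need not be multiplied again by the complexity of the class.

We have not tried to optimize the constants, and the algorithm relies on randomization. The term $\sqrt{(q+c)/t}$ is optimal in the worst case, but Remark 4 improves it for classes with fast rates. Its exact order for each individual class remains to be determined.
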